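# Complete synchrony of slowly recovering nodes in infinite sparse random networks has sharp connectivity thresholds

Claude

*Autonomous unpublished manuscript*

**We determine when sparse excitatory networks with response failures fire forever in complete synchrony, that is, in nearly full bursts separated by full recovery. We treat the stochastic dynamics itself, started by one common stimulation, in the infinite-size limit. Recovery is much slower than the delays, external noise is exponentially small in their ratio, and memory beyond the last inter-stimulation interval is weak. When every node has at least two inputs and delays are equal, the threshold mean connectivity is $K=e$. Below it, for weak enough noise, the burst frequency approaches $f_c\ln K$, where $1/f_c$ is the recovery time. An explicit criterion extends this to networks of networks with several delays. For Erdős–Rényi networks the threshold is $K_c\approx2.41$: complete synchrony holds for an open interval of noise exponents if $1<K<K_c$, and for none if $K>K_c$. In contrast, Poisson networks rewired at every step, with memory of the last interval only, always converge to a fixed point.**

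A neuron that is stimulated too often responds only to a random subset of its stimulations[1]. Goldental and co-workers proposed that such failures produce collective oscillations without inhibition, in random networks[2] and in networks of networks[3]. Their evidence is simulations of a few thousand neurons and mean-field equations with finite-size noise. Such noise can produce a spectral peak around a stable fixed point[4], so this evidence leaves open whether an infinite network oscillates.

The question cannot be settled by an approximate closure. In a related epidemic model, oscillations predicted by the pair approximation disappear in large simulations on sparse graphs[5]. Oscillations of excitable automata have been studied by mean-field theory and simulation[6,7]. The proofs that we know of for stochastic spiking networks concern mean-field coupling[8,9].

Here we prove that response failures sustain macroscopic oscillations at finite mean connectivity, in the regime described above, and we locate the connectivity at which complete synchrony is lost. No correlation between a node and its inputs is neglected. All proofs are in the Supplementary.

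## Results

**The model.** We use the supra-threshold model of ref. 3, with time measured in units of the elementary delay $d$. There are finitely many sub-networks of $N$ neurons each. A neuron of sub-network $g$ has $k_{h\delta}$ inputs from sub-network $h$ with delay $\delta\in\{1,\dots,D\}$. The vector $(k_{h\delta})$ is drawn independently for each neuron, from a law that depends on $g$ and has finite means $M^\delta_{gh}$. The presynaptic neurons are chosen uniformly and independently and are then kept fixed. The matrix $M=\sum_\delta M^\delta$ is irreducible, with largest eigenvalue $K$. For a single network, $K$ is the mean connectivity.

A neuron is stimulated when at least one spike arrives, or when it receives an external stimulation. External stimulations are independent and have probability $\nu$ per neuron and step. We write

$$T=\frac1{f_cd}\in\mathbb N,\qquad \nu=e^{-\lambda T},\qquad \varphi(\Delta)=\min(\Delta/T,1),$$

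where $\lambda>0$ is the noise exponent. The $i$th stimulation of a neuron, arriving after a pause $\Delta_i$, evokes a spike with probability

$$p_i=\alpha p_{i-1}+(1-\alpha)\varphi(\Delta_i).\qquad(1)$$

This is the recursive form of the memory rule, Eq. (S3) of ref. 3, whose default value is $\alpha=0$. At time $0$ all neurons are stimulated for the first time, and all fire ($p_0=1$).

We consider two classes.

* *Networks with at least two inputs per neuron.* The topology and degree laws are otherwise arbitrary. We set $\rho=1$.
* *Erdős–Rényi (ER) networks.* There is one sub-network, $D=1$, and the number of inputs is Poisson with mean $K>1$. We let $\rho$ be the positive root of $\rho=1-e^{-K\rho}$, the fraction of neurons in the giant out-component.

**Analytical approach.** The spikes of a neuron up to time $t$ depend only on its incoming neighborhood of depth $t$. As $N\to\infty$, the neighborhoods of two random neurons converge to independent Galton–Watson trees. Hence the fraction of sub-network $g$ that fires in a bounded interval $I$ converges in probability to the corresponding probability $F_g(I)$ for the root of the tree. This is the standard local limit[10]. The firing rate is $R_g(t)=F_g(\{t\})$.

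Fix the degree laws and $\lambda$. We say that the network has *complete synchrony* if for every $\eta>0$ there are $L$, $\alpha_0>0$ and $T_0$ with the following property. For all $0\le\alpha\le\alpha_0$ and $T\ge T_0$ there are times $0=\sigma_0<\sigma_1<\cdots$ such that, for all $n$ and $g$,

$$F_g[\sigma_n,\sigma_n+L]\ge\rho-\eta,\qquad F_g(\sigma_n+L,\sigma_{n+1})\le\eta,\qquad \sigma_{n+1}-\sigma_n>T+L.\qquad(2)$$

The burst width $L$ is independent of $T$. For each fixed $T\ge T_0$ the noise is positive and the bursts continue forever.

The main difficulty is to control the rare spikes that survive a burst. They are suppressed while the neurons are unresponsive and amplified as the neurons recover. Complete synchrony requires that they are still rare when recovery ends. This balance is a probabilistic counterpart of delayed loss of stability in slow–fast systems[11].

**Network of networks.** For $0<u\le1$, let $s(u)$ be the number for which $u\sum_\delta e^{-s(u)\delta}M^\delta$ has largest eigenvalue $1$. For $u>1$, put $s(u)=s(1)$. Thus $s(u)$ is the growth rate of rare spikes when the response probability is $u$. For $\tau\ge1/K$, define

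$$E(\tau)=\max\left\{\int_0^\tau s(u)\,du,\ \ -\lambda+\int_{1/K}^\tau s(u)\,du\right\}.\qquad(3)$$

The two terms describe the descendants of the last burst and of the noise. The function $E$ increases strictly from a negative value to infinity. Let $\tau^*$ be its zero.

**Theorem 1.** *Suppose that every neuron has at least two inputs. If $\tau^*>1$, the network has complete synchrony, and the times in Eq. (2) can be chosen so that*

$$|\sigma_{n+1}-\sigma_n-\tau^*T|\le\eta T\quad\text{for all }n.$$

*If $\tau^*<1$, it does not have complete synchrony.*

For $D=1$ we have $s(u)=\ln(Ku)$ on $(0,1]$. Then $\tau^*>1$ exactly when

$$K<e\qquad\text{and}\qquad\lambda>\lambda_c:=\ln K-1+1/K,$$

and $\tau^*<1$ if either inequality is strictly reversed. In the synchronous phase, the frequency in the limit $T\to\infty$, $\alpha\to0$ is

$$f=\frac{f_c}{\tau^*}=\frac{f_c\ln K}{\min(1,\ 1+\lambda-1/K)}.\qquad(4)$$

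In particular, $f=f_c\ln K$ when $\lambda\ge1/K$. Proportionality to $\ln K$ was observed in finite ER simulations and attributed to the length of shortest paths[2]. Equation (4) gives such a law, with its constant, for the present class at infinite size.

Only a finite mean degree is needed. For example, the scale-free law proportional to $k^{-4}$ on $k\ge2$ has $K\approx2.45<e$.

**Erdős–Rényi networks.** An ER graph contains long chains of neurons with a single input, along which the front of a burst travels without failures. In addition, a stray spike in one cycle can make a neuron miss the next burst, which helps a stray spike of the following cycle. The threshold therefore requires control of correlations across many cycles.

**Theorem 2.** *The equation $\ln K=\rho(K)$ has a unique root $K_c>1$, numerically $K_c\approx2.41$. If $1<K<K_c$, the ER network has complete synchrony for all $\lambda$ in a nonempty open interval. If $K>K_c$, it has complete synchrony for no $\lambda>0$.*

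**Comparison with rewired networks.** Let $\alpha=0$, and let every neuron draw new inputs at each step, in independent Poisson numbers with means $M^\delta_{gh}$. Given the past, different neurons are then stimulated independently. After the first $T$ steps, the infinite-size dynamics is

$$I_g(t)=\mu+\sum_{h,\delta}M^\delta_{gh}R_h(t-\delta),\qquad R_g(t)=\frac{1-e^{-I_g(t)}}T\sum_{m=0}^{T-1}\exp\Big(-\sum_{j=1}^mI_g(t-j)\Big),\qquad(5)$$

where $\mu=-\ln(1-\nu)$. These are the Poisson analogue of the noiseless mean-field equations of ref. 3.

**Theorem 3.** *For every integer $T\ge1$, every $\mu>0$ and all nonnegative matrices $M^\delta$, Eqs. (5) have a unique fixed point. Every solution with initial rates in $[0,1]$ converges to it.*

Thus an ER network that oscillates by Theorem 2 with $\alpha=0$ stops oscillating if its graph is redrawn at every step.

## Discussion

Response failures alone can sustain oscillations in an infinite sparse excitatory network. For ER networks, Theorems 2 and 3 show that the correlations created by fixed wiring are essential. This is opposite to the effect reported for excitable automata, where fixed wiring shrinks the oscillating phase[7].

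Theorems 1 and 2 take $N\to\infty$ first, and they give no explicit $T_0$ or $\alpha_0$. For finite networks they yield any fixed number of cycles with probability tending to one, but no estimate of the lifetime. The boundary cases $\tau^*=1$ and $K=K_c$ are not decided.

The negative statements exclude complete synchrony only. The ER connectivities $1.5$ and $2$ used in ref. 2 lie below $K_c$, whereas the default value $3$ of ref. 3 lies above it. Whether partial bursts persist there remains open.

## References

1. Vardi, R. et al. Neuronal response impedance mechanism implementing cooperative networks with low firing rates and μs precision. *Front. Neural Circuits* **9**, 29 (2015).
2. Goldental, A., Vardi, R., Sardi, S., Sabo, P. & Kanter, I. Broadband macroscopic cortical oscillations emerge from intrinsic neuronal response failures. arXiv:1511.00235 (2015).
3. Goldental, A., Uzan, H., Sardi, S. & Kanter, I. Oscillations in networks of networks stem from adaptive nodes with memory. arXiv:1707.05157 (2017).
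4. McKane, A. J. & Newman, T. J. Predator–prey cycles from resonant amplification of demographic stochasticity. *Phys. Rev. Lett.* **94**, 218102 (2005).
5. Rozhnova, G. & Nunes, A. Population dynamics on random networks: simulations and analytical models. arXiv:0907.0335 (2009).
6. Girvan, M., Callaway, D. S., Newman, M. E. J. & Strogatz, S. H. Simple model of epidemics with pathogen mutation. *Phys. Rev. E* **65**, 031915 (2002).
7. Rozenblit, F. & Copelli, M. Collective oscillations of excitable elements: order parameters, bistability and the role of stochasticity. arXiv:1101.6054 (2011).
8. Ditlevsen, S. & Löcherbach, E. Multi-class oscillating systems of interacting neurons. *Stoch. Process. Appl.* **127**, 1840 (2017).
9. Cormier, Q., Tanré, E. & Veltz, R. Hopf bifurcation in a mean-field model of spiking neurons. *Electron. J. Probab.* **26** (2021).
10. Lacker, D., Ramanan, K. & Wu, R. Local weak convergence for sparse networks of interacting processes. *Ann. Appl. Probab.* **33**, 843 (2023).
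11. Neishtadt, A. I. Persistence of stability loss for dynamical bifurcations I. *Differ. Equ.* **23**, 1385 (1987).
12. Lyons, R., Pemantle, R. & Peres, Y. Conceptual proofs of $L\log L$ criteria for mean behavior of branching processes. *Ann. Probab.* **23**, 1125 (1995).
13. Guo, H., Li, M. Y. & Shuai, Z. Global stability of the endemic equilibrium of multigroup SIR epidemic models. *Can. Appl. Math. Q.* **14**, 259 (2006).
14. McCluskey, C. C. Complete global stability for an SIR epidemic model with delay—distributed or discrete. *Nonlinear Anal. Real World Appl.* **11**, 55 (2010).

# Supplementary

**Conventions**

We work on the limiting tree and assume $\alpha\le1/2$. Terms $o(1)$ refer to $T\to\infty$ and are uniform in the cycle number.

Given its stimulation times, the responses of a neuron are independent. A stimulation after a pause $\Delta$ is answered with probability at least $(1-\alpha)\varphi(\Delta)$. Summing Eq. (1) over consecutive stimulations gives $\sum p_i\le\sum\varphi(\Delta_i)+\alpha/(1-\alpha)$. Hence, given stimulation times that include $t'$,

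$$\mathbb P(\text{the neuron fires in }(t',t])\le\varphi(t-t')+2\alpha.\qquad(S1)$$

When one input is singled out, we call the others *side inputs*. Summing over the inputs of kind $(h,\delta)$ produces the factor $M^\delta_{gh}$ and size-biases the degree law[12]. The chosen input keeps its law and is independent of the side inputs. The number of side inputs is almost surely finite, so an event that is rare for each neuron is rare among the side inputs. In ER networks this number is again Poisson with mean $K$.

In an ER network the tree is infinite with probability $\rho$. For every interval $I\subset[T,\infty)$ of at most $T+1$ steps,

$$\mathbb P(\text{the tree is finite and the root fires in }I)=o(1).\qquad(S2)$$

Indeed, finite trees with at least $T$ vertices have probability $o(1)$. In a smaller tree, such a spike requires an external stimulation in a window of $O(T)$ steps, which has probability $O(T^2\nu)$.

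**Recovery leads to a burst**

**Lemma 1.** *For $0<\eta<\rho$ there are $C$ and $\beta>0$, independent of $T$, with the following property. Suppose that $\alpha\le\beta$ and that a neuron of each sub-network is stimulated in $(t_0-T,t_0]$ with probability at most $\beta$. Then the first $\sigma>t_0$ with $\max_gF_g(t_0,\sigma]\ge\eta/2$ is finite, and $F_g[\sigma,\sigma+C]\ge\rho-\eta$ for all $g$.*

*Proof.* Put $v_g(t)=F_g(t_0,t]$. A neuron that is not stimulated in $(t_0-T,t_0]$ answers its next stimulation with probability at least $1-\alpha$. Thus

$$v_g(t)\ge\mathbb P_g(\text{stimulated in }(t_0,t])-2\beta.$$

Since $\nu>0$, this makes $\sigma$ finite for small $\beta$. It also gives, componentwise,

$$v(t+D)\ge\max\{v(t),\,H(v(t))-2\beta\},\qquad H_g(v)=1-\mathbb E_g\prod_{h,\delta}(1-v_h)^{k_{h\delta}}.$$

Iterate this monotone map with $\beta=0$, starting with one coordinate equal to $\eta/2$ and the others zero. For ER networks the iterates converge to $\rho$. In the other class the limit satisfies $v\ge H(v)$, so it is positive by irreducibility. Its smallest coordinate $v_*$ satisfies $v_*\ge1-(1-v_*)^2$, and hence equals $1$.

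By continuity, a fixed number $j$ of iterations brings all coordinates above $\rho-\eta/2$ when $\beta$ is small. Take $C=jD$ and subtract $v_g(\sigma-1)<\eta/2$. ∎

**Linear recursions**

The largest eigenvalue of $M(s)=\sum_\delta e^{-s\delta}M^\delta$ is continuous in $s$. When $s$ increases by $h>0$, it is multiplied by at most $e^{-h}$. Hence $s(u)$ is well defined, continuous and increasing on $(0,1]$, with $|s(u)|\le|\ln Ku|$. In particular, it is integrable.

For nonnegative vectors $v(t)$, define the spikes in flight and their total mass by

$$y_r(t)=\sum_{\delta\ge r}M^\delta v(t+r-\delta),\qquad Z(t)=\sum_{r=1}^D\|y_r(t)\|_1.$$

Then $y_r(t)=y_{r+1}(t-1)+M^rv(t)$ and $y_1(t-1)=\sum_\delta M^\delta v(t-\delta)$. Also $Z(t)\ge\|Mv(t)\|_1\ge c_0\|v(t)\|_1$ for a constant $c_0\in(0,1]$.

**Lemma 2.** *For $0<u\le1$ there is $c_u$ such that the following hold, with $s=s(u)$.*

(i) *If $v(t)\le uy_1(t-1)+\nu\mathbf 1$ on $(t_0,t_1]$, then $Z(t_1)\le c_u\big[e^{s(t_1-t_0)}Z(t_0)+\nu\sum_{0\le j<t_1-t_0}e^{sj}\big]$.*

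(ii) *If $v(t)\ge uy_1(t-1)$ on $(t_0,t_1]$, then $Z(t_1)\ge c_u^{-1}e^{s(t_1-t_0)}Z(t_0)$.*

(iii) *If $v(t)\ge uy_1(t-1)$ at one time $t$, then $Z(t)\ge c_0uZ(t-1)$.*

*Proof.* Take a positive row vector $l$ with $u\,lM(s)=l$. The quantity $\Psi(t)=\sum_re^{-sr}\,l\,y_r(t)$ is comparable to $Z(t)$, and

$$\Psi(t)=e^s\Psi(t-1)+l\,[v(t)/u-y_1(t-1)].$$

This proves (i) and (ii). For (iii), use $Z(t)=Z(t-1)-\|y_1(t-1)\|_1+\|Mv(t)\|_1$. ∎

**Regrowth after a burst**

**Lemma 3.** *For $\theta>0$ and $\tau>1/K$ there is $\eta>0$ such that the following holds for each fixed $L$, all $\alpha\le\eta$ and all large $T$. Suppose that $F_g[\sigma,\sigma+L]\ge\rho-\eta$ and $F_g(\sigma+L,\sigma+\tau T)\le\eta$ for all $g$. Put $\ell=\sigma+L+D$, and let $Q_g(t)$ be the probability that the first spike after $\ell$ occurs at $t$. Then*

$$\frac1T\ln Q_g(t)+\int_{(t-\sigma)/T}^\tau s(u)\,du\le\theta\qquad(\ell<t<\sigma+\tau T),\qquad(S3)$$

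*and $E(\tau)\le2\theta$.*

*Proof.* For $t>\ell$, let $Q^j_g(t)$ be the probability of firing at $t$ but not in $(\ell+j,t)$. Set it to zero for $t\le\ell$. Thus $Q^0=Q$.

Single out an input of delay $\delta$ that realizes the event defining $Q^j(t-\delta)$. Require also that no side input fires and no external stimulation occurs in $(\ell,t)$. These events are disjoint for different chosen inputs. On each of them the root is stimulated at $t$ and not in $(\ell+j+D,t)$.

Write $\varphi_j(t)=\varphi(\max(1,t-\ell-j-D))$. For fixed $j$ and $\varepsilon>0$, small $\eta$ and large $T$, we obtain, for $\ell<t<\sigma+\tau T$,

$$Q^{j+D}(t)\ge(1-\varepsilon)\,\varphi_j(t)\sum_\delta M^\delta Q^j(t-\delta).\qquad(S4)$$

Now require in addition that some side input fired in $[\sigma,\sigma+L]$. In both classes this has probability at least $\rho-O(\eta)$. The root was then stimulated in $(\sigma,\ell]$. By Eq. (S1), it fires in $(\ell,\ell+j+D]$ with probability at most $2\alpha+o(1)$. Since responses are conditionally independent,

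$$Q^0(t)\ge(\rho-\varepsilon)\,\varphi_j(t)\sum_\delta M^\delta Q^j(t-\delta).\qquad(S5)$$

When $\rho=1$, use Eq. (S5) with $j=0$ and apply Lemma 2 to $v=Q$. Take a small $\gamma<1/K$. Up to time $\sigma+\gamma T$, part (iii) shows that $T^{-1}\ln Z$ decreases by at most $O(\gamma\ln(1/\gamma))+o(1)$. Partition $[\gamma,\tau]$ into finitely many short blocks. On a block with left endpoint $u$, apply part (ii) with coefficient $(1-2\varepsilon)\min(u,1)$. Since $Z$ is bounded, Eq. (S3) follows when $\gamma$, $\varepsilon$ and the mesh are small.

For ER networks, apply Eq. (S4) $J-1$ times and then Eq. (S5):

$$Q(t+J)\ge(\rho-\varepsilon)\,Q(t)\prod_{i=1}^J(1-\varepsilon)K\varphi_{J-1}(t+i).$$

Iterate and use $Q\le1$. This gives Eq. (S3) for large $J$ and small $\varepsilon$.

It remains to find two starting values. Some $t\in[\sigma,\sigma+L]$ has $R_h(t)\ge(\rho-\eta)/(L+1)$. Whenever $M^\delta_{gh}>0$, we have $R_g(t+\delta)\ge\text{const}\cdot R_h(t)/T$. Following connections until the time exceeds $\ell$ gives $Q_g(t)\ge T^{-O(1)}$ for some $g$ and some $t\in(\ell,\ell+D]$.

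At $t=\sigma+\lceil T/K\rceil$, an external stimulation gives $Q_g(t)\ge(1-\eta)(1-\alpha)\nu/T$. Substituting these two values into Eq. (S3) bounds both terms of $E(\tau)$ by $\theta+o(1)$. ∎

**The induction over cycles**

Fix $1<\tau<\tau'$. Let $\mathcal H_n$ be the following statement about times $0=\sigma_0<\dots<\sigma_n$. For all $g$:

* $F_g[\sigma_i,\sigma_i+C]\ge\rho-\eta$ for $i\le n$;
* $F_g(\sigma_i+L,\sigma_{i+1})\le\eta$ and $\tau T<\sigma_{i+1}-\sigma_i\le\tau'T$ for $i<n$.

**Lemma 4.** *Assume $E(\tau')>0$. Suppose that for all small $\eta$ and every $C$ there are $A,c>0$ such that, for every $L\ge C$, all $\alpha\le\eta$ and all large $T$, uniformly in $n$, $\mathcal H_n$ implies*

$$R_g(\sigma_n+i)\le Ae^{-ci}+e^{-cT}\qquad(0\le i\le\tau T).\qquad(S6)$$

*Then the network has complete synchrony, with spacings in $(\tau T,\tau'T]$.*

*Proof.* Take $\eta$ small enough for Lemma 3 at $\tau'$, with $2\theta<E(\tau')$. Take $C$ and $\beta$ from Lemma 1, and put $\alpha_0=\min(\eta,\beta)$. Choose $L\ge C$ with $\sum_{i>L}Ae^{-ci}\le\eta/4$. Finally take $T$ large.

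The initial condition gives $\mathcal H_0$. Assume $\mathcal H_n$ and put $t_0=\sigma_n+\lfloor\tau T\rfloor$. By Eq. (S6), $F_g(\sigma_n+L,t_0]\le\eta/2$. Since $\tau>1$, the same estimate shows that a neuron is stimulated in $(t_0-T,t_0]$ with probability $o(1)$.

Lemma 1 now provides the next burst $\sigma_{n+1}>t_0$, with $F_g(t_0,\sigma_{n+1})<\eta/2$. Lemma 3 forces $\sigma_{n+1}-\sigma_n\le\tau'T$. This proves $\mathcal H_{n+1}$. ∎

**Network of networks: proof of Theorem 1**

Let $1<\tau<\tau^*<\tau'$ and assume $\mathcal H_n$. Every chosen input has a side input, which fired in $[\sigma_n,\sigma_n+C]$ with probability at least $1-\eta$. By Eq. (S1), for $t>\sigma_n+C+D$,

$$R(t)\le\nu\mathbf 1+\min\{1,\varphi(t-\sigma_n)+3\eta\}\sum_\delta M^\delta R(t-\delta).$$

Since $E(\tau)<0$, for small $\eta$ there is a nondecreasing step function $\bar u$ with $\min(1,u+3\eta)\le\bar u(u)\le1$ and

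$$\int_0^\tau s(\bar u)\,du<0,\qquad\int_0^\tau s(\bar u)^+\,du<\lambda.$$

The function $q\mapsto\int_0^qs(\bar u)\,du$ is convex, so it is at most $-cq$ on $[0,\tau]$ for some $c>0$. Applying Lemma 2(i) on each of the finitely many steps gives Eq. (S6). Lemma 4, with $\tau$ and $\tau'$ close to $\tau^*$, proves the first assertion.

If $\tau^*<1$, then $E(1)>0$. For small $\eta$ and large $T$, Eq. (2) then contradicts Lemma 3 with $\tau=1$. ∎

**Transmission along a path in an ER network**

Put $a=1-\rho$. Fix an integer $J\ge1$ and $x\ge0$. For $u_0=u$ and $u_1,\dots,u_J\in[0,1]$, define

$$w_i=\min(1,\,1+x+u_{i-1}-u_i),\qquad W_j=\prod_{i=1}^jw_i,\qquad U_j=\prod_{i=1}^ju_i,$$

$$\Lambda_{J,x}(u)=\sup_{u_1,\dots,u_J}\max\Big\{a,\ \max_{0\le j<J}(au_jW_j+\rho uU_j),\ aW_J+\rho uU_J\Big\}.$$

This function is nondecreasing in $u\in[0,1]$ and lies between $\max(a,u)$ and $1$.

**Lemma 5.** *Fix $J$, $\theta>0$ and $1<\tau<\tau'=1+x$. For every sufficiently large $m$ there is $\eta_0>0$ with the following property. For $\alpha\le\eta\le\eta_0$, fixed $C\le L$ and large $T$, $\mathcal H_n$ implies that for $t>\sigma_n+C$,*

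$$R(t+m)\le\big[K(\Lambda_{J,x}(u)+\theta)\big]^mR(t)+mK^m\nu,\qquad u=\varphi(t-\sigma_n+m).$$

*Proof.* Trace a spike back through $m$ steps. Traces that end at an external stimulation contribute at most $mK^m\nu$. The others contribute at most $K^m$ times the probability that, on a path of neurons $0,1,\dots,m$, each neuron $k$ fires at time $t+k$. Neuron $0$ has the law of the root, and the other neurons have independent Poisson side inputs.

Condition on any spike train of neuron $0$ that contains $t$. Write $\Lambda=\Lambda_{J,x}(u)$. It suffices to bound the transmission probability by $(\Lambda+\theta)^m$.

*Shifted clocks.* Subtract $k$ from all times at neuron $k$, so that a transmitted spike keeps its time. Define the windows

$$B_0=[\sigma_n-m,\sigma_n+C],\qquad B_i=[\sigma_{n-i}-m,\sigma_{n-i}+L]\quad(1\le i\le n).$$

Let $G_i$ be the gap between $B_i$ and $B_{i-1}$. For large $T$, each gap is longer than $T$. Let $G_{n+1}$ be the times before $B_n$, which contain no stimulations.

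*Exceptional neurons.* Call neuron $k\ge1$ a *junction* if one of its side inputs has an infinite tree. This has probability $1-e^{-K\rho}=\rho$. Call the neuron *exceptional* if, for some $i\le\min(J,n)$, one of the following occurs:

* it receives a side or external stimulation in $G_i$, with $i\ge1$;
* it is a junction and is not stimulated in $B_i$;
* its first stimulation in $B_i$ follows a pause of at least $T$ and is not answered.

By $\mathcal H_n$ and Eq. (S2), a neuron has an infinite tree and misses a given burst with probability at most $\eta+o(1)$. So each neuron is exceptional with probability $O(J\eta)+o(1)$.

*States.* The *depth* of a neuron is the largest $j\le\min(J,n)$ such that it fires in each of $G_1,\dots,G_j$. A neuron of depth $j<J$ is *marked* if it also fires in $B_j$. This defines at most $2J+1$ states.

Suppose that neuron $k$ is not exceptional. Its depth cannot exceed that of neuron $k-1$. If both have depth $j<J$, then neuron $k$ is not stimulated in $G_{j+1}$, so it answers its first stimulation in $B_j$. It is therefore marked whenever it is a junction or neuron $k-1$ is marked. Thus, along a path without exceptions, the state moves monotonically through an ordered list.

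*The probability of keeping a state.* Condition on neurons $0,\dots,k-1$. Suppose that neuron $k-1$ fires at $t_0=t$ and has depth $j$. For $1\le i\le j$, let $t_i$ be its last spike in $G_i$. Put $u_i=\varphi(t_i-\min B_i)$, so that $u_0=u$. Spacings are at most $(1+x)T$, and hence $\varphi(t_{i-1}-t_i)\le w_i$.

To transmit the spike and keep the state, a non-exceptional neuron $k$ must fire at $t_0$ and in each set $G_i\cap(-\infty,t_i]$, $1\le i\le j$. Given its stimulation times, these $j+1$ events are independent. By Eq. (S1), event $i$ has probability

* at most $u_i+2\alpha$, if the neuron is stimulated in $B_i$;
* at most $w_{i+1}+2\alpha$, if $i<j$, since the neuron is stimulated at $t_{i+1}$.

At a junction, use the first bound for all $i$. Otherwise use the second bound for $i<j$, and use the first for $i=j$ if neuron $k-1$ is marked. Up to an error $2(J+1)\alpha$, the probability that neuron $k$ is non-exceptional, transmits and keeps the state is at most

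* $aW_J+\rho uU_J$ at depth $J$;
* $au_jW_j+\rho uU_j$ at a marked depth $j<J$;
* $a$ at an unmarked depth $j<J$, since a junction would change the state.

For small $\eta$, this probability is therefore at most $\Lambda+\theta/2$.

*Summation.* There are at most $(m+2)^{2J}$ monotone state sequences, each with at most $2J$ changes. Since $\Lambda\ge a$, the transmission probability is at most

$$(m+2)^{2J}a^{-2J}(\Lambda+\theta/2)^m+O(mJ\eta)+o(1).$$

Choose $m$ large, then $\eta$ small, then $T$ large. The sum is then at most $(\Lambda+\theta)^m$, uniformly for $\Lambda\in[a,1]$. ∎

**ER networks: proof of Theorem 2**

*The root.* Put $\omega=K\rho=-\ln a$, which increases from $0$ to $\infty$ with $K$. Then $\ln K-\rho$ equals

$$h(\omega)=\ln\frac\omega{1-e^{-\omega}}-1+e^{-\omega},\qquad\text{and}\qquad e^\omega h'(\omega)=\frac{\int_0^1ve^{\omega(1-v)}dv}{\int_0^1e^{-\omega v}dv}-1.$$

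The last expression increases from $-1/2$ to infinity. Since $h(0+)=0$ and $h(\infty)=\infty$, the root $K_c$ is unique, and $\ln K<\rho$ exactly when $1<K<K_c$.

*A sufficient condition.* Let $\Lambda=\min(\Lambda_{1,x},\Lambda_{J,x})$ with $x>0$. We claim that complete synchrony follows from

$$\int_0^1\ln(K\Lambda)\,du<0,\qquad\int_0^1(\ln K\Lambda)^+du<\lambda<\lambda_c+x\ln K.\qquad(S7)$$

The last inequality gives $E(1+x)>0$. Put $\psi(u)=\ln[K(\Lambda(\min(u,1))+\theta)]$, which is bounded and nondecreasing. For small $\theta$ and some $\tau\in(1,1+x)$, we still have $\int_0^\tau\psi<0$ and $\int_0^\tau\psi^+<\lambda$.

Apply Lemma 5 for $1$ and for $J$ with a common $m$, and iterate. For $0\le i\le\tau T$ this gives

$$R(\sigma_n+i)\le A\exp\Big(T\int_0^{i/T}\psi\Big)+AT\nu\exp\Big(T\int_0^\tau\psi^+\Big),$$

with $A$ independent of $L$, $T$ and $n$. Convexity of $q\mapsto\int_0^q\psi$ yields Eq. (S6), and Lemma 4 proves the claim.

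*Preliminary bounds.* We have $2-w_1-u_1\ge(1-x-u)^+$, and hence

$$\Lambda_{1,x}(u)\le a+\rho u-(1-x-u)^+\min(a,\rho u).\qquad(S8)$$

Here we also used that the right side is at least $\max(a,u)$.

Put $z=K\rho/2$ and $r=a/\rho$. Then $a=e^{-2z}$ and $K^2a=(z/\sinh z)^2\le1$. Consequently $Ka\le1/K$ and $\ln K\le z$.

*The case $\rho\le2/3$.* Take $J=1$ and $x=1/3$. Direct integration gives

$$\int_0^1\ln[K(a+\rho u)]\,du=z\coth z-1-\ln\frac{\sinh z}z\le\frac{z^2}6.$$

For the inequality, the middle expression vanishes at $0$ and has derivative $1/z-z/\sinh^2z\le z/3$. This last bound is equivalent to $(1-z^2/3)\sinh^2z\le z^2$, which follows by comparing Taylor coefficients.

By Eq. (S8) and $\ln(1-v)\le-v$,

$$r\int_0^1\ln(K\Lambda)\,du\le\frac{K^2a\rho}{24}-\int_0^{2/3}\Big(\frac23-u\Big)\frac{r\min(r,u)}{r+u}\,du.$$

The first term is at most $1/36$. The last integral increases with $r$, and $r\ge1/2$. At $r=1/2$ it equals

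$$\frac3{16}+\frac7{24}\ln\frac7{12}>0.030>\frac1{36}.$$

So the first condition in Eq. (S7) holds.

Next, $\Lambda\le a+\rho u$ gives $\int_0^1(\ln K\Lambda)^+\le\lambda_c/\rho$. Since $\lambda_c\le(\ln K)^2/2\le(K\rho/4)\ln K$,

$$\lambda_c/\rho-\lambda_c\le(Ka/4)\ln K<x\ln K.$$

The interval for $\lambda$ in Eq. (S7) is therefore nonempty.

*The case $\rho>2/3$, $K<K_c$.* We first show that $\Lambda_{J,0}(u)\to\max(a,u)$ uniformly as $J\to\infty$. For $x=0$ we claim that

$$u_jW_j\le1-(1-u_0)U_j.\qquad(S9)$$

For $j=0$ this is an equality. For $j\ge1$, put $V=u_2\cdots u_j$. By induction on the sequence $u_1,\dots,u_j$, it suffices to show that

$$w_1[1-(1-u_1)V]\le1-(1-u_0)u_1V.$$

Both sides are affine in $V\in[0,1]$. At $V=0$ the inequality is $w_1\le1$. At $V=1$ it follows from $w_1\le1+u_0-u_1$ and $u_1(2-u_1)\le1$. This proves Eq. (S9). Therefore, for all $j\le J$,

$$au_jW_j+\rho uU_j\le a(1-U_j)+uU_j\le\max(a,u).$$

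Consider the remaining term $aW_J+\rho uU_J$. If $u_j\ge1-\varepsilon$ for some $1\le j\le J$, the last display bounds it by $\max(a,u)/(1-\varepsilon)$. Otherwise it is at most $a+(1-\varepsilon)^J$. The uniform convergence follows.

Now

$$\int_0^1\ln[K\max(a,u)]\,du=\ln K-\rho<0,\qquad(S10)$$

and $\Lambda_{J,x}\le\Lambda_{J,0}+Jx$. Hence the first condition in Eq. (S7) holds for a large $J$ and all small $x$.

In this case $K>3/2$, so $Ka\le1/K<\rho$, that is, $r<1/K$. For $u\ge r$, Eq. (S8) gives $\Lambda(u)\le u+ax$. For $u\le r$ and small $x$, monotonicity gives $\Lambda(u)\le r+ax<1/K$. Thus

$$\int_0^1(\ln K\Lambda)^+du\le\int_{1/K}^{1+ax}\ln(Kv)\,dv=\lambda_c+ax\ln K+O(x^2).$$

Since $a<1$, the interval for $\lambda$ is nonempty for small $x$.

*The case $K>K_c$.* Suppose that complete synchrony holds. Take $\alpha=0$ and $0<\theta<\ln K-\rho$. Take $\eta<\rho/2$ small enough for Lemma 3 with $\tau=1$, and put $\sigma=\sigma_2>2T$.

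Let $Y(t)$ be the probability of firing at $t$ but not in $[t-T,t)$. By Eq. (2), some $t\in[\sigma,\sigma+L]$ has $Y(t)\ge(\rho-2\eta)/(L+1)$.

Suppose that one input realizes the event defining $Y(t)$, no side input fires in $[t-T,t]$, and no external stimulation occurs in $(t-T,t]$. Then the root realizes the event defining $Y(t+1)$. These events are disjoint for different inputs. By Eq. (S2), for $t\ge\sigma$,

$$Y(t+1)\ge(1-\nu)^TKe^{-KF[t-T,t]}\,Y(t)\ge(Ka-o(1))\,Y(t).$$

At $t=\sigma+\lceil aT\rceil$ we therefore have $Q(t)\ge Y(t)\ge\exp(aT\ln(Ka)-o(T))$. Equation (S3) now gives

$$\ln K-\rho=a\ln(Ka)+\int_a^1\ln(Ku)\,du\le\theta+o(1),$$

a contradiction. ∎

**Rewired networks: proof of Theorem 3**

We use the Volterra function $\Phi(v)=v-1-\ln v$, as in stability proofs for epidemic models[13,14].

A constant input $I$ gives the rate $f(I)=(1-e^{-TI})/T$. Brouwer's theorem provides a fixed point $(I^*,R^*)$. Along any solution, $I_g$ and $R_g$ are eventually bounded above and bounded away from zero. All sums over $t$ below run from a fixed late time to $n$, and $O(1)$ is uniform in $n$.

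Consider one sub-network and omit its index. Put $S_m(t)=\exp(-\sum_{j=0}^{m-1}I(t-j))$. Then

$$TR(t)=\sum_{m=0}^{T-1}[S_m(t-1)-S_{m+1}(t)],$$

so $T\sum_tR(t)=\sum_t(1-S_T(t))+O(1)$. Bounding the exponential by its tangent gives

$$\sum_t(R-R^*)\le f'(I^*)\sum_t(I-I^*)+O(1).\qquad(S11)$$

On the other hand,

$$\frac{R(t)}{I(t)}=\frac1T\sum_{m=0}^{T-1}\int_0^1\exp\Big(-vI(t)-\sum_{j=1}^mI(t-j)\Big)dv.$$

The logarithm of this expression is convex in $(I(t),\dots,I(t-T+1))$. At the constant input $I^*$, its partial derivatives add up to $f'(I^*)/R^*-1/I^*$. Its tangent plane therefore gives

$$\sum_t\ln\frac{R/R^*}{I/I^*}\ge\Big(\frac{f'(I^*)}{R^*}-\frac1{I^*}\Big)\sum_t(I-I^*)+O(1).\qquad(S12)$$

Combining Eqs. (S11) and (S12), for every $g$,

$$\sum_t\Phi(R_g/R_g^*)\le\sum_t\Phi(I_g/I_g^*)+O(1).$$

By Eqs. (5), $I_g(t)/I_g^*$ is a convex combination of $1$ and the ratios $R_h(t-\delta)/R_h^*$. The weight of $1$ is at least $\kappa=\min_g\mu/I_g^*>0$. The function $\Phi$ is convex and nonnegative, with $\Phi(1)=0$. Hence $X_n=\max_g\sum_t\Phi(R_g/R_g^*)$ satisfies

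$$X_n\le(1-\kappa)X_n+O(1).$$

Thus $X_n$ is bounded, and $R_g(t)\to R_g^*$ for every $g$. Applying this to any other fixed point proves uniqueness. ∎
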